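# Power laws and a critical load in a large-capacity batch-service queue with single and multiple vacation, when service times scale with the batch size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time group-arrival queue with the $(a,b)$ bulk service rule, batch-size-dependent service and single or multiple vacation, as the capacity $b$ grows. The service time of a batch of size $r$ is assumed to be $r\zeta$, up to an error of polynomially smaller order, for a positive random variable $\zeta$. We also assume a limiting load below one, and moment, non-lattice and support conditions. Let $\Lambda$ be the arrival rate and let $\kappa>1$ solve $E(\Lambda\zeta)^\kappa=1$.

For fixed $a$, the joint distribution of queue length and server content puts mass of order $b^{1-\kappa}$ on the scale $b$. Its limiting shape depends only on the law of $\Lambda\zeta$. The mean queue length converges if $\kappa>2$. It is asymptotic to a multiple of $\log b$ if $\kappa=2$, and to a multiple of $b^{2-\kappa}$ if $\kappa<2$. Matching bounds that are uniform in $a$ show that no choice of threshold removes this growth. For geometric service with mean linear in $r$, added capacity therefore drives the mean delay to infinity at every limiting load in $[1/\sqrt2,1)$.

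## 1. Introduction

Slotted batch-service queues describe links that send several packets in one frame, and processors that handle several requests in one pass. The usual operating rule goes back to Neuts [16]. The server waits for at least $a$ customers and takes at most $b$.

A server that finds too few customers often leaves for other work. When customers are served singly, the decomposition theorem of Fuhrmann and Cooper [5] shows that multiple vacations add the mean residual vacation to the mean wait, whatever the load. Vacations with a fixed batch size are treated by Lee et al. [13].

Service times that depend on the batch size have been proposed as a means of reducing congestion, for example by Banerjee and Gupta [1]. Claeys et al. [3] approximate the tail of the delay in such a queue. Pradhan and Nandy [17] combine group arrivals, batch-size-dependent service and both vacation rules. They express the joint distribution of queue length and server content through the roots of a characteristic equation. Related models appear in [19, 21]. These solutions are for one fixed capacity. Their stated purpose is to guide the use of server capacity, but they do not show how congestion changes as the capacity is raised.

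The results known for unlimited capacity are reassuring. Inoue [7] bounds the mean delay when the service time is a deterministic affine function of the batch size. Takine [18] solves the queue in which it is a setup time plus independent times for the individual customers. In both models the mean delay is finite at every load below one, given second moments. In both, however, the relative variability of the service time vanishes for large batches. This is not so for the laws used in the numerical work of [17], which keep their shape while the mean grows linearly in the batch size. Xu et al. [22] optimize batch sizes numerically for size-dependent laws at a given capacity.

In this paper we determine the large-capacity behaviour of the model of [17] when a batch of size $r$ takes a time close to $r\zeta$. Put $M=\Lambda\zeta$, suppose that $\rho=EM<1$, and let $EM^\kappa=1$. Under assumptions (A1)–(A3) of Section 3 we prove the following, for both vacation rules.

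- For fixed $a$, we find the exact asymptotics of the joint distribution of queue length and server content on the scale $b$. The threshold and the vacations enter through one constant only (Theorem 6.1).
- For fixed $a$, we find the exact asymptotics of the mean queue length $L_q$. It stays bounded if and only if $\rho<(1+c_\zeta^2)^{-1/2}$, where $c_\zeta$ is the coefficient of variation of $\zeta$ (Theorem 7.1).
- Above this critical load, $L_q$ is of order $a^{\kappa-1}b^{2-\kappa}$, uniformly over $1\le a\le b$ for large $b$ (Theorem 7.2).

Thus a stable queue whose inputs all have light tails can have a mean delay that grows as a power of its capacity. This can happen even when each increase in capacity lowers the traffic intensity.

The exponent $\kappa$ comes from the theory of random recursions of Kesten [9] and Goldie [6]. For $b=\infty$, the power tail that we obtain is of a type known for branching processes in random environments [8, 10] and for asymptotically linear chains [12, 15]. Vatutin [20] used such branching processes for polling systems, and Kevei and Basrak [11] studied their stationary tails. We claim no novelty for that mechanism. Our contribution is the analysis at finite capacity, where the recursion changes from multiplicative to additive at the scale that determines the delay. We compare the queue with a limiting recursion through a Poisson equation, in the manner of Stein's method for steady states [2].

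Section 2 gives an application and Section 3 describes the model. Section 4 contains the governing equations. Sections 5 and 6 treat service initiation epochs and arbitrary slots. Performance measures follow in Section 7 and examples in Section 8.

## 2. Practical application of the queueing system

Suppose that a frame holds a header of $h$ slots and $r$ packets of one slot each. The whole frame is repeated until it is received, and each attempt fails with a probability $\eta$ that does not depend on $r$. The service time is $(h+r)\zeta$, where $\zeta$ is the geometric number of attempts.

The traffic intensity $\rho(1+h/b)$ decreases in $b$, so a stability calculation recommends the largest possible frame. Here $c_\zeta^2=\eta$. If the group sizes and vacations have enough moments, Theorem 7.1 shows that the mean delay nevertheless tends to infinity with $b$ whenever $(1+\eta)^{-1/2}\le\rho<1$. The cause is feedback: one long transmission creates a large next frame, whose transmission time is again random in proportion to its size.

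## 3. Model description

- *Discrete-time set-up.* We use the late arrival system with delayed access, as in [17]. At a slot boundary, arrivals join the queue first and the server then acts. During a slot, $N_q$ is the queue length and $N_s$ is the size of the batch in service, with $N_s=0$ if there is none.

- *Arrival process.* In each slot, independently, a group arrives with probability $\lambda\in(0,1)$. Its size is distributed as $G\ge1$. Put $\Lambda=\lambda EG$, and let $A(t)$ be the number of arrivals in $t$ slots.

- *Batch-service rule.* Let $1\le a\le b\le\infty$, with $a$ finite. An available server that finds $n\ge a$ customers takes $n\wedge b=\min(n,b)$ of them.

- *Service process.* A batch of size $r$ takes $S_r\ge1$ slots, and $s_r=ES_r$. The laws of $S_1,S_2,\dots$ do not depend on $a$ or $b$.

- *Vacation process.* If a service ends with fewer than $a$ customers waiting, a vacation of $V\ge1$ slots begins. Under *multiple vacation* the server repeats vacations until it finds $a$ customers. Under *single vacation* it returns once, and then stays dormant until $a$ customers are present. The choice $V\equiv1$ gives the queue without vacations. Arrivals, services and vacations are independent.

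- *Traffic intensity.* At capacity $b$ the traffic intensity is $\Lambda s_b/b$. It tends to $\rho$ under the assumptions below.

Throughout, $\|\cdot\|_p$ is the $L^p$ norm, and we assume the following.

**(A1)** There are $p>2$, $\delta>0$ and a random variable $\zeta>0$ such that $G,V,\zeta\in L^p$. For each $r$, the variables $S_r$ and $\zeta$ can be realized on one space with $\|S_r-r\zeta\|_p\le Cr^{1-\delta}$.

**(A2)** The variable $M=\Lambda\zeta$ has mean $\rho<1$, and $EM^\kappa=1$ for some $\kappa\in(1,p)$. The law of $\log M$ is non-arithmetic.

**(A3)** Either $G$ or $V$ has unbounded support, or every $S_r$ has.

By strict convexity, $EM^s<1$ for $0<s<\kappa$ and $EM^s>1$ for $\kappa<s\le p$. Also
$$d=E[M^\kappa\log M]\in(0,\infty).$$
We decrease $\delta$ so that $\delta\le1/2$ and $\delta<\kappa-1$, and so that $\delta<\kappa-2$ if $\kappa>2$. Put
$$q=\kappa-\delta/2,\qquad \theta=\min(\kappa-\delta,2),\qquad\text{so that }1<\theta<q<\kappa .$$
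The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $b$. They depend on $a$ only where $a$ is declared fixed.

## 4. Governing system equations

Let $X\ge a$ be the number of customers present when a service starts, and let $R=X\wedge b$ be the batch size. The service ends with
$$Y=X-R+A(S_R)$$
customers waiting. We call the slots between this moment and the next service the *gap*. A service and its gap form a *cycle*.

Let $X'$ be the number present when the next service starts. Then $X'\ge Y$, with equality if $Y\ge a$. The transition $X\to X'$ defines a Markov chain. We compare $X'$ with
$$Z=X-R+RM,$$
where $M$ is coupled with $S_R$ as in (A1), independently of the arrivals. We write $E_x$ for expectation given $X=x$.

**Lemma 4.1.** *Given $X=x$,*
$$\|Y-Z\|_p\le CR^{1-\delta},\qquad \|X'-Z\|_p\le Ca^\delta R^{1-\delta}.\tag{1}$$
*The gap contains on average at most $a/\lambda$ vacations and dormant slots. Its mean length is at most $Ca$, and the mean of the sum of $N_q$ over it is at most $Ca^2$.*

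**Proof.** The Marcinkiewicz–Zygmund inequality gives $\|A(t)-\Lambda t\|_p\le C\sqrt t$. Conditioning on $S_R$ gives $\|A(S_R)-\Lambda S_R\|_p\le C\sqrt R$. With (A1), this proves the first bound.

Call each vacation and each dormant slot a block. A block starts with fewer than $a$ customers, and it brings an arrival with probability at least $\lambda$. Hence the mean number of blocks is at most $a/\lambda$. Wald's identity then gives the bounds on the length and on the sum of $N_q$.

The difference $X'-Y$ is at most $a$ plus the number of arrivals in the last block. The $p$th power of that number is at most the sum of the corresponding powers over all blocks, which has mean at most $Ca$. So $\|X'-Y\|_p\le Ca$, and $a\le a^\delta R^{1-\delta}$ because $R\ge a$. ∎

In particular, $\|X'-x\|_p\le CR$ and $\|X'\|_p+\|Z\|_p\le Cx$.

We write $\pi(\cdot)$ for expectation when $X$ has a stationary law $\pi$. We use two standard facts.

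**(F1)** Suppose that $W,f_1,f_2\ge0$ and $E_xW(X')\le W(x)-f_1(x)+f_2(x)$. Then $\pi(f_1)\le\pi(f_2)$ for every stationary law. If $f_2$ is bounded and $f_1(x)\to\infty$, a stationary law exists. See [14, Chapters 12 and 14].

**(F2)** If $u(X')-u(X)$ is integrable in stationarity, its mean is zero. To see this, truncate $u$ at $\pm n$ and use dominated convergence.

**Lemma 4.2.** *There is $b_0$ such that a stationary law exists whenever $b_0\le b\le\infty$ and $a\le b$. Every stationary law satisfies*
$$\pi(X^{q-1}R)\le Ca^q,\qquad \pi(XR)\le C\pi(R^2).\tag{2}$$
*For fixed $a$ and all large $b\le\infty$, the stationary law $\pi_b$ is unique. Moreover $\pi_b\to\pi_\infty$ in total variation, and $\pi_\infty$ has unbounded support.*

**Proof.** Put $2\varepsilon=1-\|M\|_q>0$. Minkowski's inequality gives
$$\|X'\|_q\le x-2\varepsilon R+\|X'-Z\|_q .$$
Let $x\ge(L+1)a$. If $b\ge La$, then $R\ge La$, and the last term is at most $CL^{-\delta}R$ by (1). If $b<La$, then $Y\ge x-b\ge a$, so $X'=Y$ and the last term is at most $Cb^{-\delta}R$. For large $L$ and $b_0$ we obtain $\|X'\|_q\le x-\varepsilon R$ in both cases.

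For $x<(L+1)a$ we have $E_xX'^q\le Ca^q$. Hence, for all $x$,
$$E_xX'^q\le x^q-\varepsilon x^{q-1}R+Ca^q .$$
By (F1), this gives existence and the first bound in (2).

The second bound is trivial for $b=\infty$. Let $b$ be finite. For $x\ge2b$ we have $X'=Y$, so
$$E_xX'^2=x^2-2x(b-\Lambda s_b)+E(A(S_b)-b)^2\le x^2-cxR+CR^2,$$
after enlarging $b_0$. The same final bound holds for $x<2b$, since then $x\le2R$. Apply (F1) again.

Now fix $a$, let $g_0$ be the smallest possible group size, and let $b\ge a+g_0$. From any state, the following events occur in order with positive probability. No customer arrives until a gap begins. Each block of that gap brings one group of size $g_0$. The next batch takes the whole queue, and no customer arrives during its service. So a service completion with an empty queue is accessible from every state, and $\pi_b$ is unique.

By (2) the laws $\pi_b$ are tight. The transition law from $x$ does not depend on $b$ once $b\ge x$. Every limit point is therefore stationary for $b=\infty$, and equals $\pi_\infty$. Finally, when $b=\infty$, assumption (A3) makes $X'$ unbounded from every state. ∎

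By (F2) and Wald's identity, the mean number of arrivals in a cycle is $\pi(R)$. The number of cycles per slot is thus
$$\nu=\Lambda/\pi(R),\qquad\text{where } a\le\pi(R)\le Ca\tag{3}$$
by (2). For fixed $a$, (2) also gives uniform integrability of $R$, so $\nu_b\to\nu_\infty$.

The stationary mean of a function of $(N_q,N_s)$ is $\nu$ times the mean of its sum over a cycle. In particular, $L_q=EN_q$ and $L_s=EN_s$ are given by
$$L_q=\nu\,\pi\Big((X-R)s_R+\tfrac{\Lambda}{2}E_X[S_R(S_R-1)]+E_X\sum_{\rm gap}N_q\Big),\qquad L_s=\nu\,\pi(Rs_R).\tag{4}$$
The mean waiting time is $L_q/\Lambda$.

## 5. Distribution of the queue length at service initiation epoch

### 5.1. The limiting recursion

For $1\le\beta\le\infty$ and $x\ge0$, define
$$\Phi_\beta(x)=x+(M-1)(x\wedge\beta),\qquad P_\beta f(x)=Ef(\Phi_\beta(x)).$$
Then $Z=\ell\,\Phi_{b/\ell}(X/\ell)$ for every finite scale $0<\ell\le b$. Below, $|f'|\le w$ means that $|f(y)-f(x)|\le\int_x^yw$ for all $0\le x<y$.

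**Lemma 5.1.** *Let $\kappa<s\le p$, $f(0)=0$ and $|f'(x)|\le\min(x^{s-1},x^{\theta-2})$. Then $g=\sum_{k\ge0}P_\beta^kf$ converges, solves $g-P_\beta g=f$, and satisfies*
$$|g'(x)|\le C_s\min(x^{\kappa-1},x^{\theta-1}),\tag{5}$$
*with $C_s$ independent of $\beta$. The limit $c_\beta(f)=\lim_{x\downarrow0}x^{-\kappa}g(x)$ exists, and*
$$c_\infty(f)=\frac1d\int_0^\infty f(y)y^{-\kappa-1}\,dy .$$

**Proof.** The map $\Phi_\beta$ fixes $0$. It has slope $M$ below $\beta$ and slope $1$ above $\beta$. So $|f'|\le w$ implies $|(P_\beta f)'|\le Dw$, where
$$Dw(x)=\begin{cases}E[Mw(Mx)],&x<\beta,\\ Ew(x-\beta+\beta M),&x\ge\beta.\end{cases}$$

Choose $\varepsilon\in(0,1)$ with $E[M^s;M\le1/\varepsilon]>1$, and put
$$w_1(x)=\min(x^{\kappa-1},\varepsilon^{\kappa-\theta}x^{\theta-1}),\qquad w_2(x)=x^{s-1}1_{\{x\le1\}} .$$
The first term of the minimum is the smaller one exactly when $x\le\varepsilon$. There are three ranges.

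- For $x\le\varepsilon$, the identity $EM^\kappa=1$ gives $Dw_1\le w_1$. The choice of $\varepsilon$ gives $Dw_2-w_2\ge cx^{s-1}$.
- For $\varepsilon<x<\beta$, we have $w_1-Dw_1\ge\varepsilon^{\kappa-\theta}(1-EM^\theta)x^{\theta-1}\ge cx^{\theta-2}$.
- For $x\ge\beta$, Jensen's inequality for the concave function $x^{\theta-1}$ gives
$$w_1-Dw_1\ge\varepsilon^{\kappa-\theta}\big[x^{\theta-1}-(x-1+\rho)^{\theta-1}\big]\ge cx^{\theta-2}.$$

In the last two ranges, $Dw_2-w_2\ge-w_2\ge-x^{\theta-2}$. Hence, for a large constant $J$, the function $w=Jw_1-w_2$ is nonnegative and
$$w-Dw\ge c\min(x^{s-1},x^{\theta-2}).$$
Since $\sum_{k<n}D^k(w-Dw)\le w$, the series for $g$ converges absolutely and (5) holds. Dominated convergence gives $g-P_\beta g=f$.

For the limit, let $\chi$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\tilde g=\chi g$ and $F(x)=\tilde g(x)-E\tilde g(Mx)$. Then $F$ is bounded and continuous. For $x\le1$,
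$$F(x)=f(x)+E(g-\tilde g)(Mx)=O(x^s),$$
because $|g-\tilde g|(y)\le Cy^s$ for all $y$.

Let $\Pi_k$ be a product of $k$ independent copies of $M$. Since $\Pi_k\to0$, iteration gives $\tilde g(x)=\sum_kEF(x\Pi_k)$. Let $E^*$ denote expectation when each factor has the tilted law $y^\kappa P(M\in dy)$, and put $H(t)=e^{-\kappa t}F(e^t)$. Then
$$x^{-\kappa}\tilde g(x)=\sum_{k\ge0}E^*H(\log x+\log\Pi_k).$$
Under $E^*$, the sequence $\log\Pi_k$ is a non-arithmetic random walk with mean step $d>0$. The function $H$ is continuous and decays exponentially at both ends, so it is directly Riemann integrable. By the key renewal theorem on the line [4, Section XI.9], the sum tends to $d^{-1}\int H$ as $x\downarrow0$.

For $\beta=\infty$, the same computation applies directly to $g(x)=\sum_kEf(x\Pi_k)$, with $f$ in place of $F$. This gives the stated formula. ∎

### 5.2. Comparison with the queue

Call a function $u$ *admissible* if $u(0)=0$ and, for some finite $\ell\le b$,
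$$|u'(x)|\le\min(x^{\kappa-1},\ell^{\kappa-\theta}x^{\theta-1}).$$
For fixed $a$, define
$$K=\sum_x\pi_\infty(x)\big(E_xX'^\kappa-x^\kappa\big),\qquad\Theta=\nu_\infty K,\tag{6}$$
where $X'$ refers to the chain with $b=\infty$. By (1) the bracket is $O(x^{\kappa-\delta})$, so the sum converges absolutely by (2).

**Lemma 5.2.** *For every admissible $u$,*
$$|\pi(u(X)-u(Z))|\le Ca^\kappa .$$
*Now fix $a$. Let $b_n\to\infty$, where $b_n=\infty$ is allowed. Suppose that $u_n$ is admissible for $b_n$, and that $u_n(x)\to\gamma x^\kappa$ for every $x\ge0$. Then $\pi_{b_n}(u_n(X)-u_n(Z))\to\gamma K$.*

**Proof.** Hölder's inequality gives $E_x|u(X')-u(x)|\le C\ell^{\kappa-\theta}x^{\theta-1}R$, which is integrable by (2). By (F2),
$$\pi(u(X)-u(Z))=\sum_x\pi(x)E_x[u(X')-u(Z)].\tag{7}$$
Hölder's inequality and (1) also give
$$E_x|u(X')-u(Z)|\le Ca^\delta R^{1-\delta}\min(x^{\kappa-1},\ell^{\kappa-\theta}x^{\theta-1})\le Ca^\delta R^{-\delta/2}\,x^{q-1}R.\tag{8}$$
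For the last step, use the first term of the minimum when $x\le b$. When $x>b$, use the second term together with $\ell\le b$ and $x^{\theta-q}\le b^{\theta-q}$. Since $R\ge a$, the first claim follows from (2), (7) and (8).

For the second claim, (2) and (8) show that the terms of (7) with $x>x_0$ contribute at most $C(x_0\wedge b_n)^{-\delta/2}$. For fixed $x$ and large $n$ we have $Z=Mx$, and the law of $X'$ does not depend on $n$. Also $|u_n(y)|\le y^\kappa$. Thus the term with index $x$ tends to $\gamma\pi_\infty(x)(E_xX'^\kappa-x^\kappa)$. Let $n\to\infty$ and then $x_0\to\infty$. ∎

With $f$ and $g$ as in Lemma 5.1 and $\beta=b/\ell$, the function $u(x)=\ell^\kappa g(x/\ell)$ is a bounded multiple of an admissible function. It satisfies
$$u(x)-E_xu(Z)=\ell^\kappa f(x/\ell).\tag{9}$$
Taking $f$ proportional to $f_s(x)=\min(x^s,x^{\theta-1})$, we obtain
$$\pi\big(f_s(X/\ell)\big)\le C_s(a/\ell)^\kappa\qquad(\kappa<s\le p,\ \ell\le b).\tag{10}$$

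The next lemma supplies the lower bounds. Put
$$T(\ell)=\pi\big((X/\ell\wedge1)^p\big).$$

**Lemma 5.3.**

*(i) There is $a_0$ such that $T(\ell)\ge c(a/\ell)^\kappa$ whenever $a_0\le a\le\ell\le b<\infty$.*

*(ii) For every fixed $a$, we have $K>0$.*

**Proof.** For $B\ge1/2$, put $U_B(y)=y^\kappa-By^q$. Its positive part $U_B^+$ vanishes on $[0,B^{2/\delta}]$, and is nondecreasing and convex.

For $x\le b$, (1) gives $E_xY^\kappa\ge x^\kappa-Cx^{q-\delta/2}$ and $E_xY^q\le(EM^q+Cx^{-\delta})x^q$. Since $EM^q<1$, there is $a_0$ such that
$$E_xU_B(Y)-U_B(x)\ge cBx^q\qquad(a_0\le x\le b,\ B\ge1/2).\tag{11}$$

(i) Take $B=a^{\delta/2}/2$ and $W(y)=U_B^+(y\wedge\ell)$. For $a\le x<\ell$ we have $W(x)=U_B(x)$ and
$$W(X')\ge W(Y)\ge U_B(Y)-Y^\kappa1_{\{Y>\ell\}}.$$
The last term has mean at most $C\ell^\kappa(x/\ell)^p$. Hence, by (11),
$$E_xW(X')-W(x)\ge ca^\kappa-C\ell^\kappa(x/\ell\wedge1)^p .$$
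This inequality also holds for $x\ge\ell$, because $0\le W\le\ell^\kappa$ and $a\le\ell$. Its left side has stationary mean zero, which proves (i).

(ii) Let $b=\infty$, and choose $B$ with $B^{2/\delta}\ge\max(a,a_0)$. The difference $|U_B^+(x)-x^\kappa|$ is at most $Bx^q$, which is $\pi_\infty$-integrable. So we may replace $x^\kappa$ by $U_B^+(x)$ in (6), and obtain
$$K=\sum_x\pi_\infty(x)\big[E_xU_B^+(Y)-U_B^+(x)\big]+\pi_\infty\big(U_B^+(X')-U_B^+(Y)\big).\tag{12}$$
The last term is nonnegative. The bracket is nonnegative for $x\le B^{2/\delta}$, and it is positive for larger $x$ by (11). Since $\pi_\infty$ has unbounded support, $K>0$. ∎

### 5.3. The limit law

The functional $c_1$ of Lemma 5.1 is positive and linear on the Lipschitz functions with compact support in $(0,\infty)$. It therefore defines a Radon measure $\mu$ on $(0,\infty)$, through
$$\int f\,d\mu=\lim_{x\downarrow0}x^{-\kappa}\sum_{k\ge0}P_1^kf(x).$$
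This measure depends only on the law of $M$.

**Theorem 5.4.** *Assume (A1)–(A3) and fix $a$.*

*(i) As $\ell\to\infty$, $\pi_\infty(X>\ell)\sim K\ell^{-\kappa}/(\kappa d)$.*

*(ii) Let $f$ be continuous, with $|f(x)|\le C(x\wedge1)^s$ for some $s>\kappa$. Then*
$$\lim_{b\to\infty}b^\kappa\pi_b\big(f(X/b)\big)=K\int f\,d\mu .$$

*(iii) The measure $\mu$ is nonzero, is invariant for $P_1$, and has unbounded support.*

**Proof.** (i) Apply Lemma 5.2 to (9), with $b=\infty$ and $\ell\to\infty$. This gives $\ell^\kappa\pi_\infty(f(X/\ell))\to Kc_\infty(f)$. Now squeeze $1_{(1,\infty)}$ between piecewise linear functions.

(ii) For Lipschitz $f$ with compact support, apply Lemma 5.2 to (9) with $\ell=b$. Thus the rescaled measures converge vaguely to $K\mu$. Choose $s'$ with $\kappa<s'<\min(s,p)$. A function $f$ as in the statement is $o(f_{s'})$ both at $0$ and at $\infty$. The bound (10) therefore extends the convergence to $f$.

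(iii) Let $g(x)=(x\wedge1)^\kappa$. Then $f=g-P_1g$ is continuous and $O((x\wedge1)^p)$. Lemma 5.2, applied to a multiple of $b^\kappa g(x/b)$, gives $b^\kappa\pi_b(f(X/b))\to K$. By (ii) and $K>0$, we get $\int f\,d\mu=1$. So $\mu\ne0$.

If instead $g$ is Lipschitz with compact support in $(0,\infty)$, the same argument has $\gamma=0$. It gives $\int(g-P_1g)\,d\mu=0$, which is invariance.

Finally, $P(M>1+\varepsilon)>0$ for some $\varepsilon>0$. So the recursion $\Phi_1$ can exceed any level from any positive starting point. Invariance then forces the support to be unbounded. ∎

## 6. Joint distribution of queue and server content at arbitrary slot

**Theorem 6.1.** *Assume (A1)–(A3), and fix $a$ and the vacation rule.*

*(i) For $b=\infty$,*
$$P(N_s>n)\sim\frac{\rho\,\Theta}{\Lambda(\kappa-1)d}\,n^{1-\kappa}\qquad(n\to\infty).$$

*(ii) Let $\varphi$ be bounded and Lipschitz on $[0,\infty)\times[0,1]$, and let it vanish near the origin. Then*
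$$\lim_{b\to\infty}b^{\kappa-1}E\varphi\Big(\frac{N_q}b,\frac{N_s}b\Big)=\frac\Theta\Lambda\int\hat\varphi\,d\mu,$$
*where*
$$\hat\varphi(x)=E\int_0^{M(x\wedge1)}\varphi\big((x-1)^++t,\;x\wedge1\big)\,dt .$$
*In particular, for each $y>0$, $b^{\kappa-1}P(N_q>yb)$ has a finite positive limit.*

**Proof.** (i) We have $P(N_s>n)=\nu_\infty\pi_\infty(s_X;X>n)$ and $s_x\sim\rho x/\Lambda$. Now integrate the tail in Theorem 5.4(i).

(ii) Let $\varphi$ vanish on $[0,\varepsilon]^2$, where $\varepsilon<1$. Given $X=x$, the service part of a cycle contributes
$$h_b(x)=E\sum_{t=0}^{S_R-1}\varphi\Big(\frac{x-R+A(t)}b,\frac Rb\Big).$$
Replace $A(t)$ by $\Lambda t$, the sum by an integral, and $S_R$ by $R\zeta$. The result is $(b/\Lambda)\hat\varphi(x/b)$. The total error is at most
$$Cb^{-1}ES_R^{3/2}+CE|S_R-R\zeta|\le Cb^{1-\delta}.$$

Both $h_b(x)$ and $b\hat\varphi(x/b)$ are also $O(b(R/b)^p)$. This is clear for $x>\varepsilon b$. For $x\le\varepsilon b$, the sum vanishes unless $A(S_x)>\varepsilon b$, and Hölder's and Markov's inequalities give
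$$E[S_x;A(S_x)>\varepsilon b]\le Cx(x/b)^{p-1}.$$
The integral defining $\hat\varphi$ is bounded in the same way.

Fix $s\in(\kappa,p)$ and take a geometric mean of the two error bounds. This gives
$$\big|h_b(x)-(b/\Lambda)\hat\varphi(x/b)\big|\le Cb^{1-\delta(1-s/p)}(R/b)^s .$$
By (10), the stationary mean of the right side is $o(b^{1-\kappa})$. The function $\hat\varphi$ is continuous and $O((x\wedge1)^p)$. So Theorem 5.4(ii) yields
$$b^{\kappa-1}\nu_b\pi_b(h_b)\to\frac\Theta\Lambda\int\hat\varphi\,d\mu .$$

For large $b$, dormant slots contribute nothing. Each vacation contributes at most $CE[V;A(V)>\varepsilon b-a]=O(b^{1-p})$. By Lemma 4.1 the gaps are therefore negligible.

The limit measure gives no mass to a line on which the first coordinate is constant. It gives positive mass to the region where that coordinate exceeds $y$, because $\mu$ has unbounded support. The last assertion follows by squeezing the indicator between Lipschitz functions. ∎

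## 7. Performance measures

Note that $\kappa>2$ exactly when $EM^2=\rho^2(1+c_\zeta^2)<1$.

**Theorem 7.1.** *Assume (A1)–(A3), fix $a$ and the vacation rule, and let $b\to\infty$.*

*(i) If $\kappa>2$, then $L_q$ converges to its value at $b=\infty$, which is finite and positive.*

*(ii) If $\kappa=2$, then*
$$L_q\sim\frac{\Theta}{2\Lambda d}\log b .$$

*(iii) If $\kappa<2$, then*
$$L_q\sim\frac{\Theta\,(EM^2-\rho)}{2\Lambda(1-\rho)}\Big(\int(x\wedge1)^2\mu(dx)\Big)\,b^{2-\kappa}.$$

*The constants in (ii) and (iii) are finite and positive. In both of these cases,*
$$\frac{L_q}{L_s}\to\frac{EM^2-\rho}{2\rho(1-\rho)} .$$

**Proof.** (i) The function averaged in the formula (4) for $L_q$ is $O(XR)$. It does not depend on $b$ when $X\le b$. Here $q>2$, so (2) gives uniform integrability, and $\pi_b\to\pi_\infty$ gives convergence. The limit is positive because $\pi_\infty$ has unbounded support.

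For the other cases we first find $\pi_b(R^2)$. If $\kappa<2$, Theorem 5.4 gives
$$\pi_b(R^2)\sim Kb^{2-\kappa}\int(x\wedge1)^2\mu(dx),\tag{13}$$
and the integral is finite and positive.

If $\kappa=2$, put $v_b(z)=z^2(\log b-\log^+z)^+$. For $b\ge3$, the function $v_b/(3\log b)$ is admissible with $\ell=b$, and it tends to $z^2/3$. Lemma 5.2 gives
$$\pi_b(v_b(X)-v_b(Z))\sim K\log b .$$
We can write
$$v_b(z)=z^2\big[\log(b/z)-\log^+(1/z)+\log^+(z/b)\big].$$
For $1\le x\le b$ we have $Z=Mx$. Using $EM^2=1$ and $E[M^2\log M]=d$, we get
$$v_b(x)-E_xv_b(Z)=dR^2+O\big(1+b^2(R/b)^p\big).$$
The same estimate holds for $x>b$, since $0\le v_b\le Cb^2$. By (10) the error has bounded mean. Hence
$$\pi_b(R^2)\sim(K/d)\log b .\tag{14}$$

In both cases $\pi_b(R^2)\to\infty$, and so $\pi_b(R^{2-\delta})=o(\pi_b(R^2))$.

Next apply (F2) to $u(x)=x^2$. The increment is integrable by (2). By (1), we have $X'=(X-R)+RM+O(R^{1-\delta})$ in $L^p$, and $X>R$ only when $R=b$. Expanding the square gives
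$$2(1-\rho+o(1))\,b\,\pi_b(X-R)=(EM^2-1+o(1))\,\pi_b(R^2).\tag{15}$$

By (A1), $s_r=\rho r/\Lambda+O(r^{1-\delta})$ and $E[S_r(S_r-1)]=r^2EM^2/\Lambda^2+O(r^{2-\delta})$. Substituting these and (15) in (4), we find
$$L_q\sim\frac{\nu_\infty}{\Lambda}\Big[\frac{\rho(EM^2-1)}{2(1-\rho)}+\frac{EM^2}2\Big]\pi_b(R^2)=\frac{\nu_\infty(EM^2-\rho)}{2\Lambda(1-\rho)}\,\pi_b(R^2)$$
and $L_s\sim\nu_\infty\rho\,\pi_b(R^2)/\Lambda$. All remaining assertions now follow from (13) and (14). ∎

A designer may also let the threshold depend on the capacity. The next theorem covers every such choice. For $t\ge1$, put
$$\Psi(t)=\begin{cases}1,&\kappa>2,\\ 1+\log t,&\kappa=2,\\ t^{2-\kappa},&\kappa<2.\end{cases}$$

**Theorem 7.2.** *Assume (A1)–(A3). There are $b_1$, $c$ and $C$ such that*
$$c\,a\,\Psi(b/a)\le L_q\le C\,a\,\Psi(b/a)$$
*for all finite $b\ge b_1$, all $1\le a\le b$, both vacation rules and every stationary law. In particular, $\min_aL_q$ is of order $\Psi(b)$.*

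**Proof.** For $a\le x$ and $r=x\wedge b$, direct integration gives
$$\int_a^b\ell\,(x/\ell\wedge1)^p\,d\ell=\frac{r^2-a^2}2+\frac{r^2-b^2(r/b)^p}{p-2}.$$
Taking stationary means, we obtain
$$\Big(\frac12+\frac1{p-2}\Big)\pi(R^2)=\frac{a^2}2+\int_a^b\ell\,T(\ell)\,d\ell+\frac{b^2T(b)}{p-2}.$$
By (10), $T(\ell)\le C(a/\ell)^\kappa$. So $\pi(R^2)\le Ca^2\Psi(b/a)$. By Lemma 5.3(i), the reverse inequality holds with another constant when $a\ge a_0$.

By (2), (3), (4) and Lemma 4.1, $L_q\le C\pi(R^2)/a$. This proves the upper bound.

Enlarge $a_0$ so that $E[S_r(S_r-1)]\ge cr^2$ for $r\ge a_0$. Then (3) and (4) give $L_q\ge c\pi(R^2)/a$ for $a\ge a_0$. For the finitely many $a<a_0$, the lower bound follows from Theorem 7.1 when $b_1$ is large. Finally, $a\Psi(b/a)$ is increasing in $a$ on $[1,b]$. ∎

**Remark 1.** If $\kappa\le2$, the capacity that minimizes the mean delay is finite. A server of very large capacity does better, by an unbounded factor, if it restricts itself to a fixed stable batch limit.

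**Remark 2.** Boundedness of $L_q$ for fixed $a$ needs only (A1) and $EM^2<1$. Indeed, the proof of (2) works for any $q\in(2,p]$ with $\|M\|_q<1$. This covers constant $\zeta$ at every load below one, which is the situation of [7, 18].

## 8. Illustration

Scaled phase-type laws satisfy our assumptions. Let $\zeta$ be the absorption time of a finite continuous-time chain with subgenerator $Q$. Let $S_r$ be discrete phase type, with the same initial vector and with matrix $I+Q/t_r$. Here $t_r=r+O(1)$ and $t_r>\max_i|Q_{ii}|$.

By uniformization, $t_r\zeta$ is a sum of $S_r$ standard exponential variables that are independent of $S_r$. Jensen's inequality gives $\|S_r\|_p\le t_r\|\zeta\|_p$. Hence $\|t_r\zeta-S_r\|_p=O(\sqrt r)$. Both $S_r$ and $\zeta$ have unbounded support, and $\zeta$ has a density and all moments. So (A1)–(A3) hold whenever $\rho<1$ and $G,V\in L^p$ for some $p>\max(\kappa,2)$.

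For negative binomial service with $k$ phases, $\zeta$ is Erlang, and $\kappa$ solves $(\rho/k)^\kappa\Gamma(k+\kappa)=\Gamma(k)$. The table gives the load $\rho$ at which each exponent occurs.

| | $\kappa=3$ | $\kappa=2$ | $\kappa=3/2$ | $\kappa=5/4$ |
|---|---|---|---|---|
| Growth of $L_q$ | bounded | $\log b$ | $b^{1/2}$ | $b^{3/4}$ |
| $k=1$ (geometric) | 0.550 | 0.707 | 0.827 | 0.905 |
| $k=3$ | 0.766 | 0.866 | 0.928 | 0.962 |

**Example 1 (the cost of a vacation).** Let $S_r$ be geometric with mean $\alpha r$, where $\alpha>1$. Then $\rho=\Lambda\alpha$, and the critical load is $1/\sqrt2$. Put $m_2=\lambda EG^2$. For $b=\infty$, put $I_0=E[N_q;N_s=0]$.

When $b=\infty$, we have $E_xY^2=2\rho^2x^2+\alpha(m_2-2\Lambda^2)x$. A gap slot that starts with $n$ customers adds $2\Lambda n+m_2$ to the mean square of the queue length. By (3), gaps fill a fraction $1-\rho$ of all slots. Therefore
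$$\nu_\infty\sum_x\pi_\infty(x)\big(E_xX'^2-2\rho^2x^2\big)=m_2-2\rho\Lambda^2+2\Lambda I_0 .$$
Below the critical load, the left side is $(1-2\rho^2)\nu_\infty\pi_\infty(X^2)$. At the critical load it is $\Theta$. With (4) and Theorem 7.1, this gives
$$\lim_{b\to\infty}L_q=\frac{I_0+\rho^2(m_2-2\rho\Lambda^2)/\Lambda}{1-2\rho^2}-\Lambda\rho\qquad(\rho<1/\sqrt2),$$
$$L_q\sim\Big(I_0+\frac{m_2-2\rho\Lambda^2}{2\Lambda}\Big)\frac{\log b}d\qquad(\rho=1/\sqrt2).$$
In the second formula $d=\frac32-\gamma_E-\frac12\log2\approx0.576$, where $\gamma_E$ is Euler's constant.

Take $a=1$ and put $v=E[V(V-1)]/(2EV)$. Under multiple vacation, $I_0=(1-\rho)\Lambda v$. Under single vacation, this value is multiplied by $EV/(EV+\lambda^{-1}E(1-\lambda)^V)$.

For $b=1$, multiple vacations add exactly $\Lambda v$ to $L_q$, by the decomposition theorem. For large $b$, that amount is multiplied asymptotically by $(1-\rho)/(1-2\rho^2)$ below the critical load. At the critical load it is multiplied by $(1-\rho)(\log b)/d$.

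Above the critical load we use (12), in which $B$ can be chosen independently of $V$. Each vacation adds at least $EU_B^+(A(V))\ge U_B^+(\Lambda EV)$ to the last term, by Jensen's inequality. Vacations occur at rate at least $(1-\rho)/(EV+a/\lambda)$. Hence
$$\Theta\ge\frac{(1-\rho)\,U_B^+(\Lambda EV)}{EV+a/\lambda},$$
which tends to infinity with $EV$. By Theorem 7.1(iii), any fixed vacation law in $L^p$ with a large enough mean adds an amount of order $b^{2-\kappa}$ to $L_q$.

**Example 2.** The second example of [17] has $a=15$ and $EG=3$. Its service times are negative binomial with three phases and success probability $1.5/(r-10)$, for $15\le r\le25$. Continue this formula to larger $r$. Then $\rho=6\lambda$, and the critical value of $\lambda$ is $\sqrt3/12\approx0.144$.

At the value $\lambda=0.1$ used there, $5<\kappa<6$, and $L_q$ converges as $b$ grows. At $\lambda=0.15$, the traffic intensity is below $0.9$ for every $b$, yet $L_q$ grows as a positive power of $b$.

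## 9. Conclusion

We have obtained the large-capacity behaviour of a group-arrival batch-service queue with single or multiple vacation, for service times that scale randomly with the batch size as in (A1)–(A3). The joint distribution of queue length and server content has a limiting shape that does not depend on the threshold or on the vacations. The mean delay has a critical load $(1+c_\zeta^2)^{-1/2}$, which lies strictly below the stability limit. At and above this load, the delay diverges with the capacity under every choice of threshold.

The measure $\mu$ and the constant $\Theta$ are given by a limit and a series. We have evaluated the asymptotic constants in closed form only in the cases of Example 1. Correlated arrivals, and loads that approach one as the capacity grows, are not treated here.

## References

[1] A. Banerjee, U. C. Gupta, Reducing congestion in bulk-service finite-buffer queueing system using batch-size-dependent service, *Performance Evaluation* 69 (2012) 53–70.

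[2] A. Braverman, J. G. Dai, Stein's method for steady-state diffusion approximations of M/Ph/n+M systems, *Ann. Appl. Probab.* 27 (2017) 550–581.

[3] D. Claeys, B. Steyaert, J. Walraevens, K. Laevens, H. Bruneel, Tail probabilities of the delay in a batch-service queueing model with batch-size dependent service times and a timer mechanism, *Comput. Oper. Res.* 40 (2013) 1497–1505.

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[5] S. W. Fuhrmann, R. B. Cooper, Stochastic decompositions in the M/G/1 queue with generalized vacations, *Oper. Res.* 33 (1985) 1117–1129.

[6] C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, *Ann. Appl. Probab.* 1 (1991) 126–166.

[7] Y. Inoue, Queueing analysis of GPU-based inference servers with dynamic batching: a closed-form characterization, arXiv:1912.06322.

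[8] P. R. Jelenković, J. Tan, Modulated branching processes, origins of power laws, and queueing duality, *Math. Oper. Res.* 35 (2010) 807–829.

[9] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.* 131 (1973) 207–248.

[10] H. Kesten, M. V. Kozlov, F. Spitzer, A limit law for random walk in a random environment, *Compositio Math.* 30 (1975) 145–168.

[11] B. Basrak, P. Kevei, Limit theorems for branching processes with immigration in a random environment, *Extremes* 25 (2022) 623–654.

[12] D. A. Korshunov, One-dimensional asymptotically homogeneous Markov chains: Cramér transform and large deviation probabilities, *Siberian Adv. Math.* 14 (2004) 30–70.

[13] H. W. Lee, S. S. Lee, K. C. Chae, A fixed-size batch service queue with vacations, *J. Appl. Math. Stochastic Anal.* 9 (1996) 205–219.

[14] S. P. Meyn, R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.

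[15] M. Mirek, Heavy tail phenomenon and convergence to stable laws for iterated Lipschitz maps, *Probab. Theory Related Fields* 151 (2011) 705–734.

[16] M. F. Neuts, A general class of bulk queues with Poisson input, *Ann. Math. Statist.* 38 (1967) 759–770.

[17] S. Pradhan, N. Nandy, Modeling and analysis of a discrete-time group-arrival and batch-size-dependent service queue with single and multiple vacation, arXiv:2007.08640.

[18] T. Takine, The gated-service M/GI/1 queue with single vacations and its application to batch-service queues, arXiv:2604.10891.

[19] G. K. Tamrakar, A. Banerjee, On state dependent batch service queue with single and multiple vacation under Markovian arrival process, arXiv:2208.13043.

[20] V. A. Vatutin, Polling systems and multitype branching processes in a random environment with final product, *Theory Probab. Appl.* 55 (2011) 631–660.

[21] A. Verma, S. Pradhan, Queue occupancy and server size distribution of a queue length dependent vacation queue with an optional service, arXiv:2602.22295.

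[22] Y. Xu, S. Zhou, Z. Niu, SMDP-based dynamic batching for improving responsiveness and energy efficiency of batch services, arXiv:2501.02181.
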